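# How many leaves does entropy minimization need? Bounds on the excess error of optimal M-ary trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for M-ary LOM trees pass through Shannon, Gini or modified Gini entropy. We ask what these criteria can deliver when optimization is perfect: splits are unrestricted, the tree minimizes the criterion exactly under a budget of leaves, and the budget is chosen in hindsight. Labels may be noisy, and the goal is error within δ of the Bayes error.

With K classes, K leaves always suffice to represent the Bayes classifier. For fixed small δ and large K, we show that the worst-case budget is $K^{1/(4\delta)+O(\delta^{-1/2})}$ for Gini entropy, $K^{\Theta(1/\delta^2)}$ for Shannon entropy, and $\exp\Theta(\sqrt K/\delta^2)$ for modified Gini entropy. We also show that no fixed criterion $\sum_i\phi(q_i)$, with φ continuous and strictly concave, achieves a power of K whose exponent is independent of δ.

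## 1. Background

The analysis of a multi-class decision tree usually has two steps. One shows that splitting reduces an entropy-based criterion, and then one converts the criterion into classification error. Zhang and Zhao (2018) do this for M-ary LOM trees with Gini and modified Gini entropy. They conclude that minimizing these criteria reduces the error, and that both take more nodes than Shannon entropy when there are many classes.

This paper measures how much could be gained by making the first step perfect. We replace the learner by an exact global minimizer of the criterion, so that any remaining loss is due to the criterion itself. This loss is large. It also ranks the criteria differently: in the worst case, Gini entropy is the best of the three, and modified Gini entropy needs superpolynomially many leaves.

Section 2 reviews earlier work and fixes the model. Section 3 states and proves the results, and Section 4 concludes.

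## 2. Previous related work

### 2.1 Tree-structured objectives

The LOM tree is due to Choromanska and Langford (2015). Its M-ary node objective (Jernite, Choromanska and Sontag, 2017) is

$$J=\frac2M\sum_{i=1}^K q_i\sum_{j=1}^M|p_j-p_{j|i}|. \tag{1}$$

Here $q$ is the label distribution at the node, $p_j$ is the probability of going to child $j$, and $p_{j|i}$ is that probability given label $i$.

### 2.2 Entropy-based criteria

If leaf $l$ has weight $\omega_l$ and label distribution $q^{(l)}$, put

$$G(T)=\sum_l\omega_l\sum_{i=1}^K\phi(q^{(l)}_i),\qquad \epsilon(T)=1-\sum_l\omega_l\max_iq_i^{(l)}.$$

Gini, Shannon and modified Gini entropy correspond to

$$\phi^g(x)=x(1-x),\qquad \phi^e(x)=-x\ln x,\qquad \phi^m(x)=\sqrt{x(1-x/C)},\quad C>2.$$

We have divided the usual modified Gini entropy by $\sqrt C$, which does not change its minimizers.

**Theorem 1** (as stated by Jernite et al., 2017, and Zhang and Zhao, 2018). *Fix M and C. Under the Weak Hypothesis Assumption, which provides a suitably balanced split with $J\ge\gamma$ at every node, $(1/k)^E$ internal nodes suffice for error $k$. The exponent $E$ is $O(\gamma^{-2}\ln K)$ through Shannon entropy, $O(\gamma^{-2}K)$ through Gini entropy, and $O(\gamma^{-2}K^{3/2})$ through modified Gini entropy.*

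These bounds build on Kearns and Mansour (1999) and Choromanska, Choromanski and Bojarski (2016). We do not use them. Our results concern excess error without the Weak Hypothesis Assumption, so they do not contradict them.

The closest work on exact minimizers concerns quantizer design.

- Nguyen, Wainwright and Jordan (2009) and Duchi, Khosravi and Ruan (2018) characterize the criteria that order quantizers exactly as the error does. It is therefore known that an entropy-optimal partition need not be error-optimal.
- Silva et al. (2021) bound excess error through the information gained by refining a partition with the Bayes label. We use versions of this refinement in our upper bounds.
- Kartowsky and Tal (2017) show that the best N-cell partition loses $O_K(N^{-2/(K-1)})$ Shannon information. Through Pinsker's inequality, this guarantees small excess error at a budget exponential in K.
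- Bhatt, Nazer, Ordentlich and Polyanskiy (2018, Proposition 4) use a product source for which each quantizer bit carries little label information. Our Shannon construction uses the same principle.

We know of no earlier bounds that determine how the first successful budget grows with K.

### 2.3 Optimal trees and excess error

An *instance* is a distribution of $(X,Y)$, with $X$ in an arbitrary finite set and $Y\in\{1,\dots,K\}$. Let $q(x)$ be the law of $Y$ given $X=x$. The *excess error* of a tree is

$$R(T)=\epsilon(T)-\big(1-\mathbb E\max_iq_i(X)\big).$$

Splits are unrestricted and empty leaves are not counted. Any partition into N cells is then an M-ary tree with $\lceil (N-1)/(M-1)\rceil$ internal nodes. We count leaves, so the results apply to every M.

A tree is *N-optimal* if it minimizes G among trees with at most N leaves. Define

$$F(K,\delta)=\sup_{\text{instances}}\ \min\{N:\ \text{every }N\text{-optimal tree has }R(T)\le\delta\}.$$

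A superscript on F names the criterion. If the criterion is the error itself, then $F\le K$.

An upper bound on F provides some successful budget. It does not say that all larger budgets succeed, or that optimal trees can be computed efficiently. Each of our lower bounds gives one instance on which *every* optimal tree, at *every* budget up to the bound, has $R(T)>\delta$. Neither tie-breaking nor validation of the budget can help on these instances.

## 3. Theoretical results and proofs

The lower bounds share a construction. The feature $X=(U_1,U_2,\dots,V)$ consists of independent uniform bit strings, called *blocks*. The block V determines the Bayes label, and the other blocks distract the criterion.

A value of a block *owns* a label of mass $a$ if that label has probability $a$ when the value occurs, and probability 0 otherwise. No label has two owners, and unused labels have probability 0.

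For a tree with at most N leaves, let Z be the leaf reached by X. Let $\rho_j$ and $\rho_V$ be the laws of $U_j$ and V given Z. Put $I_j=I(U_j;Z)$ and $I_V=I(V;Z)$, measured in bits. Independence of the blocks gives

$$I_V+\sum_jI_j\le I(X;Z)\le\log_2N. \tag{2}$$

Let $\pi=\mathbb E\max_v\rho_V(v)$ be the probability of guessing V from Z. Suppose that each value of V owns one label of mass A, and that all remaining labels always have probability at most $a<A$. The Bayes accuracy is then A. Since $\max(a,At)\le a+(A-a)t$ for $t\in[0,1]$,

$$R(T)\ge(A-a)(1-\pi). \tag{3}$$

### 3.1 Gini entropy

**Theorem 2.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for all K,*

$$F^g(K,\delta)\le C_\delta K^{\lfloor 1/(4\delta)\rfloor+1}.$$

*If $\delta\le1/100$ and K is sufficiently large in terms of δ, then*

$$F^g(K,\delta)\ge K^{1/(4\delta)-1/\sqrt\delta}.$$

**Proof of the upper bound.** Write $q=q(X)$, and let $c$ be the label distribution at the leaf of X. Up to a constant independent of T, $G(T)$ equals $\mathbb E\|q-c\|_2^2$. Minimizing G is thus the usual least-squares clustering problem, with optimal value

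$$D(N)=\min_{S\subset\mathbb R^K,\ |S|\le N}\mathbb E\min_{c\in S}\|q-c\|_2^2\in[0,1].$$

Put $m=\lfloor1/(4\delta)\rfloor+1$, so that $m\delta>1/4$. We will find m budgets whose excess errors sum to at most about 1/4.

*Choosing the budgets.* We use an energy-increment argument, as in proofs of regularity lemmas. Let n be a large integer depending only on δ, and put $\zeta=1/n$ and $W=(n+1)^n$. Call N *stable* if $D(N)-D(WN)\le\zeta$.

For every N, one of $N,WN,\dots,W^{n-1}N$ is stable. Starting from $N_0=1$, we can therefore choose stable budgets $N_1,\dots,N_m$ with

$$(nK+1)N_{j-1}\le N_j\le W^n(nK+1)N_{j-1}.$$

In particular, $N_m\le C_\delta K^m$.

Suppose that for each $j=1,\dots,m$ some $N_j$-optimal tree $T_j$ has $R(T_j)>\delta$. Let $c_j$ be the label distribution at the leaf of X in $T_j$, and put $c_0=0$. Call label $i$ *heavy* at stage $j$ if $c_{j,i}\ge\zeta$. There are at most n heavy labels. Define the random variables

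$$A=\max_iq_i,\qquad \mu_j=\max\{q_i:\ i\text{ is heavy at stage }j\},\qquad u_j=\|q\|_2^2-\|q-c_j\|_2^2.$$

An empty maximum is 0, so $\mu_0=u_0=0$.

*Heavy coordinates are accurate.* For $j\ge1$, replace each heavy coordinate of $c_j$ by $q_i$ rounded down to a multiple of ζ. This produces at most $WN_j$ vectors. Stability gives

$$\mathbb E\sum_{i\text{ heavy}}(q_i-c_{j,i})^2\le\zeta+n\zeta^2=2\zeta.$$

Hence

$$R(T_j)=\mathbb E\big[A-\max_ic_{j,i}\big]\le\mathbb E[A-\mu_j]+\sqrt{2\zeta}. \tag{4}$$

In the sum $u_j=\sum_i(2q_ic_{j,i}-c_{j,i}^2)$, a heavy term is at most $q_i^2$ and any other term is at most $2\zeta q_i$. So

$$u_j\le\sum_{i:\,q_i\le\mu_j}q_i^2+2\zeta. \tag{5}$$

*Missing the best label forces progress.* Let $0\le j<m$. If $\mu_j<A$, a label of probability A is not heavy. In that case, form $c_j'$ from $c_j$ by setting that coordinate to A rounded up to a multiple of ζ. Otherwise let $c_j'=c_j$. The score $u_j'=\|q\|_2^2-\|q-c_j'\|_2^2$ satisfies

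$$u_j'\ge u_j+A^2\mathbf 1\{\mu_j<A\}-3\zeta.$$

The vector $c'_j$ takes at most $(nK+1)N_j\le N_{j+1}$ values. Adding them to the leaf distributions of $T_{j+1}$ gives at most $WN_{j+1}$ centers. Stability of $N_{j+1}$ therefore implies $\mathbb E(u_j'-u_{j+1})_+\le\zeta$. Thus

$$u_{j+1}\ge u_j+A^2\mathbf 1\{\mu_j<A\}-\xi_j,\qquad \xi_j\ge0,\quad\mathbb E\xi_j\le4\zeta. \tag{6}$$

*Summing over the budgets.* Put $\Xi=2\zeta+\sum_{j<m}\xi_j$, so that $\mathbb E\Xi\le6m\zeta$. Fix X. For $0\le y<A$, let $k(y)$ count the indices $j\in\{1,\dots,m\}$ with $\mu_j\le y$.

If $k(y)\ge1$, consider the last such index. Counting stage 0, at least $k(y)$ earlier stages have $\mu<A$. By (5) and (6),

$$k(y)A^2\le\sum_{i:\,q_i\le y}q_i^2+\Xi.$$

This also holds when $k(y)=0$. Integrating over y gives

$$\sum_{j=1}^m(A-\mu_j)=\int_0^Ak(y)\,dy\le\sum_iq_i\,\frac{q_i(A-q_i)}{A^2}+\frac\Xi A\le\frac14+\frac\Xi A.$$

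The left side is also at most $mA$, and so it is at most $\frac14+\sqrt{m\Xi}$. Taking expectations and using (4),

$$m\delta<\tfrac14+m\sqrt{6\zeta}+m\sqrt{2\zeta}.$$

For large n this contradicts $m\delta>1/4$. ∎

**Proof of the lower bound.** Put $n=\lceil\delta^{-1/2}\rceil$, and define s and a by

$$1/a=s+n+2=\lfloor(1-1/n)/\delta\rfloor.$$

Use the following blocks, in which every value owns one label.

| Blocks | Number | Bits per block | Mass of an owned label |
|---|---|---|---|
| large distractors | $s$ | $n^2b$ | $a$ |
| small distractors | $n^2$ | $b$ | $a/n$ |
| V | 1 | $4n(n+1)b$ | $2a$ |

The masses sum to 1. Let b be the largest integer with $(s+n^2+1)2^{4n(n+1)b}\le K$. For large K we have $b\ge s+n^2+1$.

A block with mass $a'$ and conditional law ρ contributes $a'^2\,\mathbb E\|\rho\|_2^2$ to $1-G(T)$. If it has d bits and information I, Fano's inequality gives

$$\mathbb E\|\rho\|_2^2\le\mathbb E\max\rho\le(I+1)/d.$$

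Put $w=a^2/n^2$. Each distractor contributes at most $w(I_j+1)/b$. The block V contributes at most $4n^2w\pi$, and $I_V\ge4n(n+1)b\pi-1$. By (2),

$$\frac{1-G(T)}w\le\frac{\log_2N}b+1-4n\pi. \tag{7}$$

Now let $N\le2^{sn^2b}$, and write $\lfloor(\log_2N)/b\rfloor=k_1n^2+k_2$ with $0\le k_1\le s$ and $0\le k_2<n^2$. The tree that reads $k_1$ large and $k_2$ small distractors has at most N leaves. It satisfies $(1-G)/w\ge(\log_2N)/b-1$.

Comparing with (7), every N-optimal tree has $\pi\le1/(2n)$. By (3), its excess error is at least $a(1-1/(2n))>\delta$.

Finally, $\delta^{-1}-2\delta^{-1/2}-4\le s\le\delta^{-1}$. Therefore

$$\liminf_{K\to\infty}\frac{\ln F^g(K,\delta)}{\ln K}\ge\frac{sn}{4(n+1)}\ge\frac1{4\delta}-\frac3{4\sqrt\delta}-1>\frac1{4\delta}-\frac1{\sqrt\delta}.\qquad∎$$

### 3.2 Shannon and modified Gini entropy

**Theorem 3.** *Let $0<\delta\le1/100$, $K\ge\delta^{-4}$ and $C>2$. Then*

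$$K^{1/(2200\delta^2)}\le F^e(K,\delta)\le K^{2/\delta^2},$$

$$2^{\sqrt K/(2000\delta^2)}\le F^m(K,\delta)\le2^{8\sqrt K/\delta^2}.$$

*The upper bounds hold for all $K\ge2$ and $\delta\in(0,1)$. The lower bounds hold on instances whose Bayes classifier has two leaves.*

We will use the formulas

$$-(\phi^e)''(x)=1/x,\qquad-(\phi^m)''(x)=\tfrac14\,[x(1-x/C)]^{-3/2}. \tag{8}$$

**Proof of the upper bounds.** We first show that every leaf has a binary split whose LOM objective is at least the leaf's excess error.

Condition on a leaf with label distribution $q$. Let $y^*=y^*(X)$ be a Bayes label, and let $e=\mathbb P(Y=y^*)-\max_iq_i$ be the local excess error. For independent uniform signs $\sigma_1,\dots,\sigma_K$,

$$\mathbb E_\sigma\operatorname{Cov}(\sigma_Y,\sigma_{y^*})=\mathbb P(Y=y^*)-\sum_iq_i\,\mathbb P(y^*=i)\ge e.$$

Fix signs with covariance at least e, and split the leaf by $\sigma_{y^*}$. With $M=2$ in (1),

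$$e\le\sum_i\sum_{j=\pm1}\sigma_i\,j\,q_i(p_{j|i}-p_j)\le J.$$

Here J is the $\ell_1$ distance between the joint law of label and child and the product of their marginals. By Pinsker's inequality, the split lowers the leaf's Shannon entropy by at least $e^2/2$. By (8), $\phi^m-\phi^e/4$ is concave, so it lowers modified Gini entropy by at least $e^2/8$.

Split every leaf in this way and apply Jensen's inequality. If some N-optimal tree has $R(T)>\delta$, then passing from budget N to 2N lowers the optimal Shannon entropy by more than $\delta^2/2$. For modified Gini entropy the corresponding decrease exceeds $\delta^2/8$.

The two criteria lie in $[0,\ln K]$ and $[0,\sqrt K]$. So the budgets $1,2,\dots,2^k$ cannot all fail when $k=\lfloor2\ln K/\delta^2\rfloor$, respectively $k=\lfloor8\sqrt K/\delta^2\rfloor$. ∎

**Proof of the lower bounds.** Let V be a uniform sign. Labels 1 and 2 have probabilities $3/8+3\delta V$ and $3/8-3\delta V$. The remaining mass 1/4 is divided equally among s distractors of b bits each. The Bayes classifier reads only V.

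The decrease of G from the root to T is a sum $\Gamma_V+\sum_j\Gamma_j$, with one term for the labels of each block. We will choose the distractors so that, for some $\kappa\ge144\delta^2$:

(a) Every tree satisfies $\Gamma_j\le\kappa I_j$.

(b) In a tree that reads distractor bits one at a time, reading a new bit at a node of weight ω lowers G by exactly $\kappa\omega$.

Assume these properties for the moment, and put $\nu=\mathbb E[V\mid Z]$. Pinsker's inequality gives $\mathbb E\nu^2\le2I_V$. By (8), both criteria have $-\phi''\le4$ on $[1/4,1/2]$. Hence

$$\Gamma_V\le36\delta^2\,\mathbb E\nu^2\le\kappa I_V/2.$$

By (a) and (2), the total decrease is at most $\kappa(\log_2N-I_V/2)$.

Let $N\le2^{sb}$, and write $N=2^k(1+t)$ with $0\le t<1$. Read k distractor bits, and then one more bit at $t2^k$ of the leaves. By (b), this N-leaf tree achieves a decrease of

$$\kappa(k+t)\ge\kappa(\log_2N-0.09),$$

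since $\log_2(1+t)-t<0.09$ on $[0,1]$.

Every N-optimal tree therefore has $I_V\le0.18$, and so $\mathbb E|\nu|\le0.6$. It follows that

$$R(T)=3\delta(1-\mathbb E|\nu|)>\delta\qquad\text{for every }N\le2^{sb}. \tag{9}$$

It remains to construct the distractors.

*Shannon entropy.* Take $s=\lfloor1/(1000\delta^2)\rfloor$ and $b=\lceil\frac12\log_2K\rceil$. Each value of each distractor owns one label of mass $1/(4s)$. This uses $s2^b+2\le K$ labels.

Here $\Gamma_j=\kappa I_j$ exactly, with $\kappa=(\ln2)/(4s)\ge144\delta^2$. So (a) and (b) hold. Since $s\ge1/(1100\delta^2)$, (9) gives the claimed bound.

*Modified Gini entropy.* Take $b=1$, $s=\lfloor\sqrt K/(1600\delta^2)\rfloor$ and $r=\lceil K/(4s)\rceil$. Each value of each distractor owns r labels of mass $z=1/(4sr)$. Since $s\le K/1600$, this uses $2sr+2\le K$ labels.

We have $\Gamma_j=r\,\mathbb E\,g(\rho_j(1))$, where

$$g(p)=2\phi^m(z/2)-\phi^m(zp)-\phi^m(z(1-p)).$$

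Thus (b) holds with $\kappa=rg(1)$. Since $2\phi^m(z/2)\ge\sqrt2\,\phi^m(z)$,

$$\kappa\ge r(\sqrt2-1)\sqrt{7z/8}\ge\frac{\sqrt K}{11s}\ge144\delta^2.$$

For (a), let $f(p)=1-h_2(p)$, where $h_2$ is binary entropy in bits. We need $g\le g(1)f$. By (8), $g''/f''$ is a positive multiple of

$$(1-p)\psi(p)+p\psi(1-p),\qquad\psi(p)=p^{-1/2}(1-zp/C)^{-3/2}.$$

The function ψ is log-convex, and it is decreasing on $(0,1)$ because $z/C\le1/8$. So $(1-p)\psi(p)$ is convex. The ratio $g''/f''$ is then convex and symmetric about 1/2, and hence nondecreasing on $[1/2,1)$.

Consequently $g(1)f-g$ is first convex and then concave on $[1/2,1]$, where either part may be empty. It vanishes at both endpoints and has zero derivative at 1/2, so it is nonnegative. Symmetry gives (a). Since $s\ge\sqrt K/(2000\delta^2)$, (9) finishes the proof. ∎

The lower bounds in Theorems 2 and 3 compare the optimum only with trees that read single bits. They therefore remain valid when G is minimized over any restricted family that contains those trees.

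### 3.3 Every criterion of the same form

Gini entropy does best among the three, but its exponent still diverges as $\delta\to0$. No other strictly concave choice of φ avoids this.

**Theorem 4.** *Fix a continuous, strictly concave $\phi:[0,1]\to\mathbb R$. For every $t>0$ there is $\delta>0$ such that $F^\phi(K,\delta)>K^t$ for all sufficiently large K.*

**Proof.** We show that a tree which nearly determines V can be improved by forgetting V and spending the freed leaves on a distractor.

We may assume $\phi(0)=0$. Then $\chi(x)=\phi(x)/x$ is continuous and strictly decreasing on $(0,1]$. For a probability vector ρ, put

$$f_a(\rho)=\sum_y\phi(a\rho_y)-\phi(a)=a\sum_{y:\,\rho_y>0}\rho_y[\chi(a\rho_y)-\chi(a)].$$

This function is nonnegative, concave and invariant under permutations. Its maximum over distributions on $2^k$ points is

$$h_a(k)=a[\chi(a2^{-k})-\chi(a)].$$

*The instance.* Set

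$$s=\lceil41t\rceil,\qquad r=300,\qquad a=\frac1{rs+2},\qquad\theta=\frac1{14s}.$$

By continuity, choose $A\in(a,2a]$ with $\chi(a)-\chi(A)\le\chi(a/2)-\chi(a)$. Then for $k\ge1$,

$$h_A(k)\le2h_a(k)+2h_a(1)\le4h_a(k).$$

Put $\delta=(A-a)\theta^2$, which does not depend on K.

Let $b=\lfloor\frac1{10}\log_2K\rfloor$. Set $d=3b$ if $h_a(8b)\le8h_a(2b)$, and $d=9b$ otherwise. In both cases, $B=h_a(d-b)$ satisfies

$$h_A(8b)\le32B,\qquad h_a(\max\{d-7b,0\})\le B/8,\qquad B\ge h_a(1)>0. \tag{10}$$

Use s distractors of d bits, with each value owning r labels of mass a. The block V has 8b bits, with each value owning one label of mass A. One further label always has probability $2a-A<a$. For large K this uses at most $2^{10b}\le K$ labels. We have

$$G(T)=\text{const}+r\Lambda(T)+\mathbb Ef_A(\rho_V),\qquad\Lambda(T)=\sum_{j=1}^s\mathbb Ef_a(\rho_j).$$

Let T be N-optimal with $N\le2^{sb/4}$, and write $\Lambda=\Lambda(T)$. Since $2^{sb/4}\ge K^t$ for large K, it suffices by (3) to prove $\pi<1-\theta^2$. Suppose instead that $\pi\ge1-\theta^2$.

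*The distractors are mostly unresolved.* Let $m_j$ be the mass that $\rho_j$ puts on values of probability greater than $2^{b-d}$. Since $x\log_2x\ge-1$,

$$I_j=\mathbb E\sum_y\rho_j(y)\log_2\big(2^d\rho_j(y)\big)\ge b\,\mathbb Em_j-1.$$

For $b\ge4$, (2) gives $\sum_j\mathbb Em_j\le s/2$. Also $f_a(\rho_j)\ge(1-m_j)B$. Therefore

$$\Lambda\ge sB/2. \tag{11}$$

*Choosing one value of V.* Assign to each leaf a most likely value of V, and let $n_v$ be the number of leaves assigned v. Let $E_v\subseteq\{0,1\}^{sd}$ be the set of values u of $U=(U_1,\dots,U_s)$ for which $(u,v)$ reaches a leaf assigned v. These leaves divide $E_v$ into at most $n_v$ cells S. Put

$$\Lambda_v=\sum_S\mathbb P(U\in S)\sum_jf_a\big(\operatorname{law}(U_j\mid U\in S)\big).$$

Now average over v. The mean of $\Lambda_v$ is at most Λ, by concavity and nonnegativity of $f_a$. The mean of $\mathbb P(U\notin E_v)$ is $1-\pi\le\theta^2$. The mean of $n_v$ is at most $N2^{-8b}$.

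Since $(1+4\theta)^{-1}+2\theta<1$, Markov's inequality gives a single v with

$$\Lambda_v\le(1+4\theta)\Lambda,\qquad\mathbb P(U\in E_v)\ge1-\theta,\qquad1\le n_v\le N2^{-8b}/\theta.$$

*Forgetting V.* Draw $k=10b$ independent uniform shifts $\tau_1,\dots,\tau_k\in\{0,1\}^{sd}$. Assign U to the pair $(i,S)$, where i is the first index with $U\oplus\tau_i\in E_v$ and S is the cell containing $U\oplus\tau_i$. If no such index exists, assign U to one extra cell. For fixed shifts, this is a partition $T'$ that ignores V.

The vectors $U\oplus\tau_i$ are independent and uniform. So, on success, the selected vector is uniform on $E_v$. A shift only permutes the values of each block, and thus leaves $f_a$ unchanged. By concavity, dropping the conditioning on the shifts and on i can only increase the expected value of $f_a$ for the blocks of the selected vector. Hence

$$\mathbb E_\tau\Lambda(T')\le\frac{\Lambda_v}{1-\theta}+\theta^ks\,h_a(d).$$

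We have $h_a(d)\le(2^{9b}+1)\max|\phi|$. By (10) and (11), the last term is at most $\theta\Lambda$ for large b. Some choice of shifts therefore gives

$$\Lambda(T')\le(1+7\theta)\Lambda=\Big(1+\frac1{2s}\Big)\Lambda.$$

*Spending the freed leaves.* Take the distractor with the largest contribution to $\Lambda(T')$. Refine every cell by its first $\min\{d,7b\}$ bits, and call the result $T''$. For large b, the number of leaves is at most

$$(kn_v+1)2^{7b}\le20b\,2^{-b}N/\theta\le N.$$

The chosen distractor now contributes at most $B/8$ by (10), and the other contributions do not increase. Using (11),

$$\Lambda(T'')\le\Big(1-\frac1s\Big)\Big(1+\frac1{2s}\Big)\Lambda+\frac B8\le\Lambda-\frac B8.$$

The contribution of V increases by at most $h_A(8b)\le32B$. Thus

$$G(T'')-G(T)\le-300B/8+32B<0,$$

which contradicts the optimality of T. ∎

## 4. Conclusion

With noisy labels, even exact minimization of an entropy-based criterion can need far more leaves than the Bayes classifier. For unrestricted splits and large K, we determined the worst-case exponent for Gini entropy with its leading constant 1/4 as $\delta\to0$. For Shannon and modified Gini entropy, we determined the logarithm of the worst-case budget up to absolute constants when $\delta\le1/100$ and $K\ge\delta^{-4}$.

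In this model, Gini entropy is better than Shannon entropy for small δ and large K, which reverses the order suggested by Theorem 1. For modified Gini entropy, a power of K in the exponent is unavoidable. By Theorem 4, no fixed continuous, strictly concave φ gives a bound $C_\delta K^{c}$ with c independent of δ.

## References

Bhatt, A., Nazer, B., Ordentlich, O., and Polyanskiy, Y. Information-distilling quantizers. arXiv:1812.03031, 2018.

Choromanska, A., Choromanski, K., and Bojarski, M. On the boosting ability of top-down decision tree learning algorithm for multiclass classification. arXiv:1605.05223, 2016.

Choromanska, A., and Langford, J. Logarithmic time online multiclass prediction. NIPS, 2015.

Duchi, J., Khosravi, K., and Ruan, F. Multiclass classification, information, divergence and surrogate risk. Annals of Statistics 46, 2018.

Jernite, Y., Choromanska, A., and Sontag, D. Simultaneous learning of trees and representations for extreme classification and density estimation. ICML, 2017.

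Kartowsky, A., and Tal, I. Greedy-merge degrading has optimal power-law. arXiv:1701.02119, 2017.

Kearns, M., and Mansour, Y. On the boosting ability of top-down decision tree learning algorithms. Journal of Computer and System Sciences 58, 1999.

Nguyen, X., Wainwright, M. J., and Jordan, M. I. On surrogate loss functions and f-divergences. Annals of Statistics 37, 2009.

Silva, J. F., Tobar, F., Vicuña, M., and Cordova, F. Studying the interplay between information loss and operation loss in representations for classification. arXiv:2112.15238, 2021.

Zhang, W., and Zhao, H. Theoretical bounds on the error of M-ary LOM tree based on Gini and Modified Gini entropy. Report, 2018.
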